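# Koopman Predictive Control with Calibrated Observables: Stability Without Small Errors and an Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is lost when a nonlinear system is controlled through a multi-step Koopman predictor that is linear in the future inputs. For most systems such a predictor cannot be made accurate. We ask only that it be *calibrated*, that is, exact on the input sequence selected by its own quadratic program. Let $\delta$ be the worst-case relative mismatch between the increments of the plant and those of the predictor. For every $\delta<1$, we prove that a unique calibrated prediction exists. With a long enough horizon, the resulting controller is recursively feasible and exponentially stabilizes every stabilizable plant in this class. Its cost is at most $(1+\varepsilon)/(1-\delta^2)$ times the global infinite-horizon optimum. When the mismatch is measured at equal inputs, retraining finds the calibrated prediction at the geometric rate $\delta$, and for unconstrained plants the same factor holds under process noise of any size. Finally, no efficient method has a better worst-case factor. Beating $1/(1-\delta^2)$ takes exponentially many experiments, and it is NP-hard when the exact model is given.

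## I. INTRODUCTION

Koopman model predictive control (MPC) with a linear-in-control predictor replaces a nonconvex optimal control problem by one quadratic program (QP) per sample [2]. In the data-driven version of de Jong, Breschi, Schoukens and Lazar [1], the future outputs are predicted by a nonlinear function of past input-output data plus a constant matrix times the future inputs. The observables are trained on the multi-step output error. In their simulations, this controller performs almost as well as nonlinear MPC with the exact model.

The available theory does not account for such performance. Linear-in-control models are incomplete [3], and exact ones exist only for very special systems [4], [5]. The prediction error therefore does not vanish as the dictionary grows.

Yet the closed-loop guarantees depend on this error. Tube designs tighten the constraints by a bound on it [6]. Local exponential stability [7] and practical stability [8] are proved when it is sufficiently small. The input-to-state stability (ISS) result of [1] needs no smallness, but its input is an error that the closed loop itself generates and that the analysis does not bound. Nonlinear surrogates avoid the incompleteness [9], at the expense of convexity. Two questions remain. How nonlinear may the plant be before the QP fails? And how much could be gained by the complete models that [1] proposes as future work?

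We answer both questions in terms of one number $\delta$, which does not depend on the observables. The quantity $1-\delta^2$ is a worst-case, incremental analogue of the $R^2$ coefficient reported in [1].

1. For every $\delta<1$, the QP with calibrated observables is recursively feasible and stabilizing, without terminal ingredients or constraint tightening. As the horizon grows, its cost is within the factor $1/(1-\delta^2)$ of the global optimum (Theorem IV.1).
2. The same factor bounds the loss of certainty equivalence against all causal policies for unconstrained stochastic plants (Theorem IV.4).
3. The factor is exact for each unconstrained plant when references are allowed (Proposition V.1).
4. The factor is the threshold of tractability. On the class of plants with mismatch at most $\delta$ at equal inputs, a few QPs and experiments reach it (Theorem III.4). No efficient algorithm improves on it, whatever model it uses (Theorem V.2).

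The fixed point behind calibration is not new. It appears in zero-order nonlinear MPC [10], in iterative learning control [11], [13], [14], and as the online approximate solution of feedback optimization [12]. It is also a performatively stable point in the sense of [15]. The works closest to ours are [12] and [13], which study it as a strongly monotone variational inequality. Our first learning rule is the forward-backward iteration of [13] with a particular step size. These works give local results, or additive bounds through a Jacobian error. For linear problems, the constant $1/\sqrt{1-\delta^2}$ is the classical norm of an oblique projection, familiar from Galerkin methods [16]. To our knowledge, the sharp global factor for nonlinear receding-horizon and stochastic control, and the matching lower bounds, are new.

Section II states the problem. Section III constructs and learns the calibrated observables, and Section IV analyzes the closed loop. Section V proves that the factor is optimal. Section VI treats two examples.

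*Notation and basic definitions.* The norm $\|\cdot\|$ is Euclidean, or induced in the case of operators. We write $\operatorname{col}$ for vertical stacking, $\dagger$ for the pseudoinverse, and $P_{\mathcal C}$ for the metric projection onto a closed convex set $\mathcal C$. For $\delta\in[0,1)$ we set
$$\alpha:=1-\delta^2 .$$

## II. PRELIMINARIES & PROBLEM STATEMENT

Let $u\in\mathbb R^m$ be the input and $y\in\mathbb R^p$ the output. Define the sample and the window of past data by
$$w(k):=\operatorname{col}(u(k),y(k+1)),\qquad x(k):=\operatorname{col}(w(k-T),\dots,w(k-1)).$$
Observability enters through the following assumption.

**Assumption II.1.** The plant obeys
$$y(k+1)=F(x(k),u(k)),\tag{1}$$
where the unknown map $F:\mathbb X\times\mathbb R^m\to\mathbb R^p$ is continuous and $F(0,0)=0$. The set of windows $\mathbb X\ni0$ is closed and invariant under all inputs.

The stage cost is $\|w(k)\|^2$, with positive definite input and output weights absorbed by scaling. The constraint is
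$$w(k)\in\mathbb W:=\{w:Ew\le\mathbf 1\}.$$
Thus $E=0$ is the unconstrained case. We say that *only inputs are constrained* if $E=[E_u\ \ 0]$, which includes $E=0$.

We identify a sequence $w=(w_0,\dots,w_{N-1})$ with the pair $(\mathbf u,\mathbf y)$ of its inputs and outputs. Let $\mathcal B_N(x)$ be the set of trajectories of (1) of length $N$ from the window $x$. A trajectory is *admissible* if it lies in $\mathbb W^N$. Let $J_N^*(x)$ be the infimum of $\|w\|^2$ over admissible trajectories, and let $J^*:=J^*_\infty$. Stabilizability is understood in the following local sense.

**Assumption II.2.** There are $\gamma>0$ and $r\in(0,\infty]$ such that $J^*(x)\le\gamma\|x\|^2$ for all $x\in\mathbb X$ with $\|x\|\le r$.

As in [1], the multi-step predictor is
$$\hat{\mathbf y}=\Psi\varphi(x)+\Gamma_N\mathbf u .$$
Here $\Gamma_N$ is the lower block-triangular Toeplitz matrix of the Markov parameters $CA^jB$ of a fixed linear model, which may come from any identification method. The trajectories of this model from rest form the subspace
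$$\mathcal G_N:=\{(\mathbf u,\Gamma_N\mathbf u):\mathbf u\in\mathbb R^{mN}\}.$$
With $b=\Psi\varphi(x)$, the controller solves
$$\min_{\mathbf u}\ \|\hat w\|^2\quad\text{subject to}\quad \hat w=(\mathbf u,\ b+\Gamma_N\mathbf u)\in\mathbb W^N\tag{2}$$
and applies the first input. The minimizer $\hat w$ is called the *plan*. As in [2], the cost is placed on the predicted inputs and outputs.

**Definition II.3.** The predictor is *calibrated* at $x$ if (2) is feasible and its plan belongs to $\mathcal B_N(x)$.

In other words, the multi-step training loss of [1] vanishes on the experiment that executes the plan. Nothing is required for other inputs.

**Definition II.4.** For a matrix $M$, the *mismatch index* $\delta_N(M)\in[0,\infty]$ is the least $\delta$ with the following property. For every $x\in\mathbb X$ and every difference $d$ of two elements of $\mathcal B_N(x)$, there is $g\in\mathcal G_N$ with
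$$Mg=Md,\qquad\|d-g\|\le\delta\|d\|.$$
We write $\delta_N:=\delta_N(\mathbf E)$, where $\mathbf E:=\operatorname{blkdiag}(E,\dots,E)$.

**Remark II.5.** Without constraints, $\delta_N$ is the sine of the largest angle between an increment of the plant and $\mathcal G_N$. This is a finite-horizon incremental gap, in the spirit of [17], and it never exceeds $1$.

For the matrix $M_0w:=\mathbf u$ we have
$$1-\delta_N(M_0)^2=\inf\left(1-\frac{\|\Delta\mathbf y-\Gamma_N\Delta\mathbf u\|^2}{\|\Delta\mathbf u\|^2+\|\Delta\mathbf y\|^2}\right),$$
where $\Delta$ is the difference of two distinct runs from the same window. No choice of observables reduces the numerator. If only inputs are constrained, then $\delta_N\le\delta_N(M_0)$.

Output constraints are also allowed, as Section VI illustrates. However, if $E$ has full column rank, the index is finite only when the predictor can be made exact.

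### A. Problem Statement

**Problem II.6.** Determine for which values of the mismatch index calibrated observables exist, can be learned, and make (2) recursively feasible and stabilizing for the plant (1). $\square$

**Problem II.7.** Determine the resulting loss with respect to the global optimum, and whether another efficient method can guarantee a smaller loss. $\square$

## III. MULTI-STEP LEARNING OF CALIBRATED OBSERVABLES

We begin with a geometric lemma, which will be applied to trajectories, to data matrices and to random processes.

**Lemma III.1.** Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $\delta<1$, and let $\omega:\mathcal C\to\mathcal H$ satisfy
$$\|\omega(g')-\omega(g)-(g'-g)\|\le\delta\|\omega(g')-\omega(g)\|\qquad\forall g,g'\in\mathcal C.\tag{3}$$

(i) The map $g\mapsto P_{\mathcal C}(g-\alpha\omega(g))$ is a contraction with factor $\delta$. Its fixed point $g^*$ is the only point of $\mathcal C$ with $\langle\omega(g^*),g-g^*\rangle\ge0$ for all $g\in\mathcal C$.

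(ii) $\alpha\|\omega(g^*)\|^2\le\|\omega(g)\|^2$ for all $g\in\mathcal C$.

(iii) If $g\in\mathcal C$, $\eta\ge0$ and $\langle\omega(g),g^*-g\rangle\ge-\eta\|g^*-g\|$, then $\|\omega(g)-\omega(g^*)\|\le\eta/\sqrt\alpha$.

*Proof.* Write $\hat d$ for the difference of two arguments and $d$ for the difference of their images. Squaring (3) gives
$$2\langle d,\hat d\rangle\ge\alpha\|d\|^2+\|\hat d\|^2\ge2\sqrt\alpha\,\|d\|\|\hat d\|.\tag{4}$$
The first inequality yields $\|\hat d-\alpha d\|^2\le(1-\alpha)\|\hat d\|^2$. Since $P_{\mathcal C}$ is nonexpansive, (i) follows from Banach's theorem and the variational characterization of $P_{\mathcal C}$.

Now let $w=\omega(g^*)$, $\hat d=g-g^*$ and $d=\omega(g)-w$. Since $\langle w,\hat d\rangle\ge0$, we have $\langle w,d\rangle\ge\langle w,d-\hat d\rangle\ge-\delta\|w\|\|d\|$. Hence
$$\|w+d\|^2\ge\alpha\|w\|^2+(\|d\|-\delta\|w\|)^2,$$
which proves (ii).

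Under the hypothesis of (iii), $\langle d,\hat d\rangle\le\eta\|\hat d\|$. If $\hat d\ne0$, then (4) gives the claim. If $\hat d=0$, then $d=0$. $\blacksquare$

The next lemma parameterizes the plant by the linear model. Neither of them needs to be stable.

**Lemma III.2.** Let $\delta_N(M)\le\delta<1$ and $w^\circ\in\mathcal B_N(x)$. There is a bijection $\omega:\mathcal G_N\to\mathcal B_N(x)$ that satisfies (3) and $M\omega(g)=M(w^\circ+g)$.

*Proof.* For $d\in\mathcal G_N+\ker M$, let $\Pi d$ be the point of $\{g\in\mathcal G_N:Mg=Md\}$ nearest to $d$. Within this affine space it is determined by $d-\Pi d\perp\mathcal G_N\cap\ker M$, so $\Pi$ is linear. Every difference $d$ of two elements of $\mathcal B_N(x)$ lies in the domain of $\Pi$ and satisfies $\|d-\Pi d\|\le\delta\|d\|$. In particular, $\|\Pi d\|\ge(1-\delta)\|\Delta\mathbf u\|$.

Let $w(x,\mathbf u)$ be the trajectory with input $\mathbf u$. The continuous map $\mathbf u\mapsto\Pi(w(x,\mathbf u)-w^\circ)$ is therefore injective and has a closed image. Since $\dim\mathcal G_N=mN$, invariance of domain shows that the image is also open in $\mathcal G_N$. The map is thus bijective. Define $\omega(g)$ as the trajectory that it sends to $g$. Then $g'-g=\Pi(\omega(g')-\omega(g))$, and both properties follow. $\blacksquare$

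**Theorem III.3.** Let $\delta_N\le\delta<1$ and $J_N^*(x)<\infty$.

(i) There is exactly one admissible trajectory $w=w^N(x)\in\mathcal B_N(x)$ such that
$$\langle w,g\rangle\ge0\quad\text{for all }g\in\mathcal G_N\text{ with }w+g\in\mathbb W^N.\tag{5}$$
Write $w^N(x)=(\mathbf u,\mathbf y)$. The predictor is calibrated at $x$ if and only if
$$\Psi\varphi(x)=\varphi_N(x):=\mathbf y-\Gamma_N\mathbf u,$$
and its plan is then $w^N(x)$.

(ii) The cost $V_N(x):=\|w^N(x)\|^2$ satisfies $V_N(x)\le J_N^*(x)/\alpha$.

(iii) If an admissible $w\in\mathcal B_N(x)$ satisfies (5) with right-hand side $-\eta\|g\|$, where $\eta\ge0$, then $\|w-w^N(x)\|\le\eta/\sqrt\alpha$.

*Proof.* Apply Lemma III.2 with $M=\mathbf E$ and an admissible $w^\circ$. Let $\mathcal C:=\{g\in\mathcal G_N:w^\circ+g\in\mathbb W^N\}$. For $g,g'\in\mathcal G_N$, we have $\omega(g)+g'\in\mathbb W^N$ if and only if $g+g'\in\mathcal C$. Thus $\omega(\mathcal C)$ is the set of admissible trajectories, and (5) is the variational inequality of Lemma III.1. This gives existence, uniqueness, (ii) and (iii).

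The predicted trajectories in (2) form a translate of $\mathcal G_N$. This translate contains a given admissible $w=(\mathbf u,\mathbf y)$ exactly when $b=\mathbf y-\Gamma_N\mathbf u$. In that case, (5) is the necessary and sufficient condition for $w$ to minimize (2). $\blacksquare$

The $pN$ observables $\varphi=\varphi_N$ with $\Psi=I$ therefore suffice. We now show that they can be learned by refitting the predictor to its own experiments.

The experiments may use a linear feedback $K$, which is useful for unstable plants. We call $K$ *causal* if, in $\mathbf u=K\mathbf y$, the input $u(j)$ depends only on $y(1),\dots,y(j)$. Put $M_Kw:=\mathbf u-K\mathbf y$. Every experiment starts from the window $x$. Let $w^0$ be the response to $\mathbf u=K\mathbf y$, and repeat the following steps.

1. *Fit.* From $w^i=(\mathbf u^i,\mathbf y^i)$, set $b^i:=\mathbf y^i-\Gamma_N\mathbf u^i$.
2. *Plan.* Solve (2) with $b=b^i$ and the cost $\alpha\|\hat w\|^2+\delta^2\|\hat w-w^i\|^2$.
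3. *Run.* Apply $\mathbf u=\hat{\mathbf u}+K(\mathbf y-\hat{\mathbf y})$ and record $w^{i+1}$.

**Theorem III.4.** Suppose that either $E=0$ and $K$ is causal, or only inputs are constrained and $K=0$. If $\delta_N(M_K)\le\delta<1$, then $b^i\to\varphi_N(x)$ and
$$\|w^i-w^N(x)\|\le\frac{\|\Pi_K\|}{1-\delta}\,\delta^i\,\|w^N(x)\|.$$
Here $\Pi_K$ is the projection onto $\mathcal G_N$ along $\ker M_K$, and $\|\Pi_0\|\le1+\|\Gamma_N\|$.

*Proof.* By causality, $M_K$ maps each of $\mathcal G_N$ and $\mathcal B_N(x)$ bijectively onto $\mathbb R^{mN}$. Let $\omega(g)$ be the trajectory with $M_K\omega(g)=M_Kg$. This map satisfies (3), and in both cases $\mathbf E\omega(g)=\mathbf Eg$. With $\mathcal C:=\mathcal G_N\cap\mathbb W^N$, it follows that $\omega(g^*)=w^N(x)$ and $g^*=\Pi_Kw^N(x)$.

Write $w^i=\omega(g^i)$, so that $g^0=0$. The feasible points in step 2 are $\hat w=w^i+g-g^i$ with $g\in\mathcal C$. Up to a constant, their cost is $\|g-g^i+\alpha w^i\|^2$. Since $M_K\hat w=M_Kg$, step 3 produces $\omega(g)$. Hence $g^{i+1}=P_{\mathcal C}(g^i-\alpha\omega(g^i))$, and $\|g^i-g^*\|\le\delta^i\|g^*\|$. By (3), $\omega$ has Lipschitz constant $1/(1-\delta)$, which completes the proof. $\blacksquare$

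A fixed dictionary need not contain $\varphi_N$. The same factor then holds relative to the best input rule that the dictionary can express.

**Theorem III.5.** Let $E=0$ and $\delta_N(M_0)\le\delta<1$. Take any observables $\varphi$ and windows $x^1,\dots,x^S$ such that $Z:=[\varphi(x^1)\cdots\varphi(x^S)]$ has full row rank. Given $\Psi^i$, apply the input sequence of (2) from each window, collect the data in $U_f^i,Y_f^i$, and set
$$\Psi^{i+1}:=\delta^2\Psi^i+\alpha\,(Y_f^i-\Gamma_NU_f^i)Z^\dagger .$$
For every $\Psi^0$, the data converge at rate $\delta$, and $\Psi^i$ converges to the least-squares fit of the limiting data. The total limiting cost is at most
$$\frac1\alpha\inf_\Theta\sum_{s=1}^S\|w(x^s,\Theta\varphi(x^s))\|^2 .$$

*Proof.* Use the Frobenius inner product and the subspace $\mathcal C$ of all matrices $(\Theta Z,\Gamma_N\Theta Z)$. Then $P_{\mathcal C}X=P_{\mathcal G_N}XZ^\dagger Z$. Let $\omega$ replace the $s$th column by the trajectory from $x^s$ with the same input. This map satisfies (3).

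The plans are the columns of $(0,\Psi^iZ)+G^i$, where $G^i:=-P_{\mathcal G_N}(0,\Psi^iZ)\in\mathcal C$. Moreover, $\omega(G^i)-G^i=(0,Y_f^i-\Gamma_NU_f^i)$. The update therefore gives
$$G^{i+1}=\delta^2G^i-\alpha P_{\mathcal C}(\omega(G^i)-G^i)=P_{\mathcal C}(G^i-\alpha\omega(G^i)).$$
Lemma III.1 yields the convergence of the data and the cost bound. Finally, $\Psi^i$ is the output of a stable linear filter with unit static gain, driven by the converging least-squares fits. $\blacksquare$

## IV. KOOPMAN PREDICTIVE CONTROL WITH CALIBRATED OBSERVABLES

We now apply (2) in receding horizon with $b=\varphi_N(x(k))$.

### A. Closed-loop properties

The proof uses the tail estimates of MPC without terminal conditions [18], [19]. The usual comparison with a shifted candidate is not enough here. Since $V_N$ is not an optimal value of the plant, that comparison would lose a factor $1/\alpha$ at every step. We use Theorem III.3(iii) so that the factor is paid only once.

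**Theorem IV.1.** Let Assumptions II.1 and II.2 hold, and let $\delta_N\le\delta<1$ for all $N$. For every $c>0$ and $\varepsilon\in(0,1]$ there is $N_0=O(1+\log(1/\varepsilon))$ with the following property. If $N\ge N_0$ and $J^*(x(0))\le c$, then:

(i) Problem (2) is feasible at all times, and the plant satisfies $w(k)\in\mathbb W$ for all $k$.

(ii) $\|x(k)\|\le c_1\rho^k\|x(0)\|$, where $c_1$ and $\rho<1$ do not depend on $N$ or $x(0)$.

(iii) The closed-loop cost satisfies
$$\sum_{k=0}^\infty\|w(k)\|^2\le\frac{1+\varepsilon}{1-\delta^2}\,J^*(x(0)).$$

If $r=\infty$ and only inputs are constrained, then $N_0$, $c_1$ and $\rho$ do not depend on $c$.

*Proof.* Decrease $r$ so that the closed ball of radius $r$ lies in the interior of $\mathbb W$. Define
$$\bar c:=\frac{4c}{\alpha^2},\quad\bar\gamma:=\max\left\{\frac\gamma\alpha,\frac{\bar c}{r^2}\right\},\quad\lambda:=\frac{\bar\gamma}{1+\bar\gamma},\quad\tau^2:=\lambda^{\lfloor N/T\rfloor-1}.$$
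Take $N>T$ so large that $\tau^2\bar c\le r^2$ and $\gamma\tau^2\le1$. Considering $\|x\|\le r$ and $\|x\|>r$ separately, Theorem III.3(ii) gives, for every horizon $j$,
$$V_j(x)\le\bar c\ \Longrightarrow\ V_j(x)\le\bar\gamma\|x\|^2.\tag{6}$$

*Step 1: plans decay.* Let $V_N(x)\le\bar c$. Let $x_i$ be the windows along $w=w^N(x)$, and put $S_i:=\sum_{j\ge i}\|w_j\|^2$. An element of $\mathcal G_{N-i}$ preceded by $i$ zero samples belongs to $\mathcal G_N$. Hence the tail of $w$ satisfies (5) for the horizon $N-i$. By uniqueness it equals $w^{N-i}(x_i)$, so $S_i=V_{N-i}(x_i)$.

For $T\le i\le N$ we have $\|x_i\|^2=S_{i-T}-S_i$. Thus (6) gives $S_i\le\lambda S_{i-T}$, and
$$\|w_{N-1}\|^2\le\|x_N\|^2=S_{N-T}\le\tau^2V_N(x)\le r^2.\tag{7}$$

*Step 2: one closed-loop step.* Let $V_N(x)\le\alpha\bar c/2$. By calibration, the plant produces the sample $w_0\in\mathbb W$ and moves to $x_1$. By (7) and Assumption II.2,
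$$J^*(x_1)\le S_1+\gamma\|x_N\|^2\le2V_N(x).$$
So (2) is feasible at $x_1$, and $V_N(x_1)\le2V_N(x)/\alpha\le\bar c$.

Let $w':=w^N(x_1)$. Let $\bar w$ consist of its first $N-1$ samples, and let $\sigma$ be the norm of its last sample. By (7), that sample is interior to $\mathbb W$, and $\sigma^2\le2\tau^2V_N(x)/\alpha$.

Take $g\in\mathcal G_{N-1}$ with $\bar w+g\in\mathbb W^{N-1}$, and extend it by a zero input to $\tilde g\in\mathcal G_N$. By the Cayley-Hamilton theorem, the linear model obeys a fixed input-output difference equation. The last sample of $\tilde g$ therefore has norm at most $\kappa\|g\|$, with $\kappa$ independent of $N$. For small $t>0$ we have $w'+t\tilde g\in\mathbb W^N$, so (5) gives
$$\langle\bar w,g\rangle\ge-\kappa\sigma\|g\|.$$
Theorem III.3(iii) now yields $\|\bar w-w^{N-1}(x_1)\|\le\kappa\sigma/\sqrt\alpha$. Therefore
$$V_N(x_1)\le\left(\sqrt{S_1}+\kappa\sigma/\sqrt\alpha\right)^2+\sigma^2 .$$
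Since $S_1=V_N(x)-\|w_0\|^2$, we obtain
$$V_N(x_1)\le(1+\mu)V_N(x)-\|w_0\|^2,\qquad\mu:=\frac{2\sqrt2\,\kappa\tau}\alpha+\frac{2\kappa^2\tau^2}{\alpha^2}+\frac{2\tau^2}\alpha.\tag{8}$$

*Step 3: summation.* The number $\mu$ decays exponentially in $N$. Choose $N_0$ so that, in addition,
$$1+2T\mu\le(1+\varepsilon)(1-\bar\gamma T\mu).$$
In particular, $2T\mu\le1$. Put $v_k:=V_N(x(k))$ and $\ell_k:=\|w(k)\|^2$. Then $2v_0\le2c/\alpha=\alpha\bar c/2$.

Suppose that $v_k\le2v_0$ for all $k<n$, so that Step 2 applies at these times. For $T\le k<n$, (6) gives $v_k\le\bar\gamma(\ell_{k-T}+\dots+\ell_{k-1})$. Summing (8), we find
$$v_n+(1-\bar\gamma T\mu)\sum_{k<n}\ell_k\le(1+2T\mu)v_0.$$
Hence $v_n\le2v_0$, and (i) follows by induction. The same inequality gives $\sum_k\ell_k\le(1+\varepsilon)v_0$. Together with Theorem III.3(ii), this proves (iii).

Since (8) holds at all times, the summation can be restarted at any $k\ge0$. It gives
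$$L_k:=\sum_{j\ge k}\ell_j\le2v_k\le2\bar\gamma\|x(k)\|^2=2\bar\gamma(L_{k-T}-L_k),$$
where negative indices refer to the initial window. With $\lambda':=2\bar\gamma/(1+2\bar\gamma)$, we obtain $L_k\le\lambda'L_{k-T}$ and
$$\|x(k)\|^2\le L_{k-T}\le(\lambda')^{\lfloor k/T\rfloor}(1+2\bar\gamma)\|x(0)\|^2 .$$
This proves (ii).

Finally, let $r=\infty$ and let only inputs be constrained. The zero-input extension in Step 2 then preserves the constraints automatically, so $r$ need not be decreased. We can take $\bar\gamma=\gamma/\alpha$, and no condition on $N$ involves $c$. $\blacksquare$

As $c$ grows, the theorem covers every window from which some admissible input has finite cost. Learned observables are only approximate, so we next establish ISS with respect to their error.

**Corollary IV.2.** In Theorem IV.1, let $r=\infty$, let only inputs be constrained, and let $F$ be Lipschitz. Then $\varphi_N$ is Lipschitz and $\varphi_N(0)=0$. If (2) is solved with $b=\varphi_N(x(k))+e(k)$, it is always feasible, and for some $c_2$ and $\rho_2<1$,
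$$\|x(k)\|\le c_2\rho_2^k\|x(0)\|+c_2\max_{j<k}\|e(j)\|.$$

*Proof.* Clearly $w^N(0)=0$. Given $x,x'$, let $\tilde w$ be the response from $x$ to the input of $w^N(x')$. Then $\|\tilde w-w^N(x')\|\le L\|x-x'\|$, where $L$ depends only on $F$ and $N$. The two sequences have the same feasible directions, so $\tilde w$ satisfies (5) up to $-L\|x-x'\|\|g\|$. By Theorem III.3(iii),
$$\|w^N(x)-w^N(x')\|\le L(1+\alpha^{-1/2})\|x-x'\|.$$
Hence $\varphi_N$ and the nominal closed-loop map are Lipschitz.

The plan of (2) is $(0,b)+P_{\mathcal C}(-(0,b))$ with $\mathcal C=\mathcal G_N\cap\mathbb W^N$. The error $e(k)$ thus changes the input by at most $\|e(k)\|$. Choose $n$ with $c_1\rho^n\le1/2$. Comparison with the nominal loop gives a constant $c_3$ such that
$$\|x(k+j)\|\le c_1\rho^j\|x(k)\|+c_3\max_{k\le i<k+j}\|e(i)\|,\qquad 1\le j\le n.$$
Iterating over blocks of length $n$ proves the claim. $\blacksquare$

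**Remark IV.3.** The error $e$ collects approximation error and the effect of measurement noise. It does not contain the structural error of the predictor, and more data reduce its approximation part. For example, suppose that Theorem III.4 applies. Run it to accuracy $\eta$ on a finite $\eta$-net of a ball in $\mathbb X$, and use the value at the nearest point of the net. Then $\|e\|=O(\eta)$ on the ball. For small $\eta$, trajectories from a smaller ball stay inside it and converge to an $O(\eta)$ neighborhood of the origin.

### B. Plants with process noise

Guarantees under noise are another direction proposed in [1]. Let
$$y(k+1)=F(x(k),u(k),\nu(k)),$$
where $F$ is continuous, $\mathbb X$ is invariant, and the $\nu(k)$ are independent and identically distributed. An input is *causal* if $u(k)$ is a measurable function of $\nu(0),\dots,\nu(k-1)$. In this subsection, $J_N^*(x)$ is the infimum of the expected cost over all causal inputs.

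**Theorem IV.4.** Let $E=0$, and let $\delta_N(M_0)\le\delta<1$ for every $N$ and every fixed noise sequence. Suppose that
$$J_N^*(x)\le N\bar J+\gamma(1+\|x\|^2)\quad\text{for all }N\text{ and }x.$$
Then there are observables $\varphi_1,\varphi_2,\dots$ with the following properties.

(i) Solving (2) with the horizons $j=N,\dots,1$ in turn, with $b=\varphi_j(x(k))$, has expected cost at most $J_N^*(x(0))/\alpha$. The value $\varphi_N(x(0))$ is the mean of $\mathbf y-\Gamma_N\mathbf u$ under this controller, that is, its least-squares prediction.

(ii) If this cycle is repeated and $N$ is large enough, then $\sup_k\mathbb E\|x(k)\|^2<\infty$, and the long-run average expected cost is at most $\bar J/\alpha+O(1/N)$.

*Proof.* Apply Lemma III.1 in the space of square-integrable random sequences. Let $\mathcal C$ be the closed subspace of pairs $(\mathbf u,\Gamma_N\mathbf u)$ with causal $\mathbf u$, and let $\omega$ return the plant trajectory with the same input. Inequality (3) holds pathwise. Since some causal input has finite cost, $\omega$ takes square-integrable values and (3) holds in mean square.

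We obtain a unique causal trajectory $w=w^N(x)$ orthogonal to $\mathcal C$, and $\mathbb E\|w\|^2\le J_N^*(x)/\alpha$. It is measurable in $x$, as the limit of the contraction iterates. Put $\varphi_N(x):=\mathbb E[\mathbf y-\Gamma_N\mathbf u]$.

Testing against deterministic elements of $\mathcal C$ gives $\mathbb Ew\perp\mathcal G_N$. Also $\mathbb Ew=(\mathbb E\mathbf u,\varphi_N(x)+\Gamma_N\mathbb E\mathbf u)$. Thus $\mathbb Ew$ is the plan of (2). Its first input equals that of $w$, which is deterministic.

Next, test against $\chi(\nu(0))\,(0,g')$. Here $\chi$ is bounded and measurable, and $g'$ ranges over a countable dense subset of the corresponding subspace for the horizon $N-1$ and the noise $\nu(1),\nu(2),\dots$. For almost every $\nu(0)$, the tail of $w$ is orthogonal to that subspace. By uniqueness, it equals $w^{N-1}(x(1))$. Induction proves (i).

For (ii), let $S_i$ be the expected cost from time $i$ to the end of the first cycle. By (i),
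$$\alpha S_i\le(N-i)\bar J+\gamma+\gamma\,\mathbb E\|x(i)\|^2 .$$
For $i\ge T$ we have $\mathbb E\|x(i)\|^2=S_{i-T}-S_i$. Hence $S_i\le\lambda S_{i-T}+c_4(N-i+1)$, with $\lambda:=\gamma/(\alpha+\gamma)$ and $c_4$ independent of $N$. Iterating backwards from $i=N-T$ gives, for large $N$,
$$\mathbb E\|x(N)\|^2=S_{N-T}\le c_5+\lambda^{\lfloor N/T\rfloor-1}S_0\le c_6+\tfrac12\|x(0)\|^2,$$
with $c_5,c_6$ independent of $N$. The second moments at the starts of the cycles are therefore bounded, with limit superior at most $2c_6$. The expected cost per cycle is then bounded, with limit superior at most $(N\bar J+\gamma+2\gamma c_6)/\alpha$. Both claims follow. $\blacksquare$

## V. OPTIMALITY OF THE APPROXIMATION RATIO

We first show that the index gives the exact worst-case loss of each individual plant. Consider tracking, where the cost in (2) is $\|\hat w-w^{\rm ref}\|^2$ and the observables may depend on the reference.

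**Proposition V.1.** Let $E=0$. Consider the smallest constant $\Lambda\ge1$ such that
$$\|w-w^{\rm ref}\|^2\le\Lambda\inf_{w'\in\mathcal B_N(x)}\|w'-w^{\rm ref}\|^2$$
for all windows $x$, all references and all calibrated plans $w$. Then $\Lambda=1/(1-\delta_N^2)$. In particular, it is finite if and only if $\delta_N<1$.

*Proof.* The upper bound is Lemma III.1(ii), applied to $\omega-w^{\rm ref}$ with $\omega$ from Lemma III.2. For the lower bound, take $w,w'\in\mathcal B_N(x)$ and put $d:=w'-w$. Suppose that $e:=d-P_{\mathcal G_N}d\ne0$, and choose
$$w^{\rm ref}:=w+\frac{\|d\|^2}{\|e\|^2}\,e .$$
Then $w-w^{\rm ref}\perp\mathcal G_N$, so $w$ is a calibrated plan. Since $\langle d,e\rangle=\|e\|^2$,
$$\|w'-w^{\rm ref}\|^2=\left(1-\frac{\|e\|^2}{\|d\|^2}\right)\|w-w^{\rm ref}\|^2 .$$
The supremum of $\|e\|/\|d\|$ is $\delta_N$. $\blacksquare$

The threshold $\delta<1$ is also sharp for stability. For $y(k+1)=-u(k)$ and $\Gamma_N=I$, we have $\delta_N=1$, and every trajectory is a calibrated plan.

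We now compare with other methods. For fixed $\delta$, Theorem III.4 reaches the factor $(1+\varepsilon)/\alpha$ from any given window of any plant with $E=0$ and $\delta_N(M_0)\le\delta$. It uses $O(\log((2+\|\Gamma_N\|)/\varepsilon))$ QPs and experiments, and $\log(2+\|\Gamma_N\|)=O(N)$. The next theorem shows that no efficient method guarantees a smaller factor. Part (i) uses a hidden-direction argument in the style of [20].

**Theorem V.2.** Fix $\delta\in(0,1)$, $\varepsilon\in(0,1/\alpha-1)$, and any linear model with rational coefficients, padded with two zero outputs. Consider the unconstrained Lipschitz plants that satisfy Assumption II.2 with $r=\infty$ and have $\delta_N(M_0)\le\delta$ for all $N$.

(i) There is $c_0>0$ such that the following holds for arbitrarily large $T$ and all $T\le N\le\infty$. Consider any randomized algorithm or feedback controller that learns about the plant through at most $e^{c_0T}$ evaluations of $F$, in addition to its measurements. On some plant of the class and some window, its cost is at least $(1/\alpha-\varepsilon)J_N^*>0$ with probability at least $1/2$.

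(ii) If $F$ is given explicitly and can be evaluated in polynomial time, it is NP-hard to find an input with cost at most $(1/\alpha-\varepsilon)J_T^*$.

*Proof.* Take a minimal realization of the linear model, with output $y^{(1)}$. By the Cayley-Hamilton theorem, it has a trajectory $g^\circ$ of norm $1$ from rest to rest, whose length $l$ is the order plus one.

Let $D\ge1$ and $T:=Dl+1$. Split the $(u,y^{(1)})$-part of the $T-1$ newest samples of $x(k)$ into $D$ blocks of length $l$. Let $v(k)\in\mathbb R^D$ collect their inner products with $g^\circ$. This linear map has norm $1$.

Define $t>0$ by $1+t^2=1/\alpha$. Let $\psi:\mathbb R^D\to[0,\infty)$ be $1$-Lipschitz and positively homogeneous, with maximum $h$ on the unit sphere. Add the outputs
$$y^{(2)}(k+1)=0,\qquad y^{(3)}(k+1)=\max\{0,\ y^{(2)}(k-T+1)-t\,\psi(v(k))\}.\tag{9}$$
Let $\mathbb X$ consist of the windows that are consistent with the linear part and contain at most one nonzero value of $y^{(2)}$.

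This plant belongs to the class. Indeed, $y^{(3)}$ can be nonzero at only one future time, which the initial window determines. Two runs from the same window therefore satisfy $\|\Delta\mathbf y^{(3)}\|\le t\|(\Delta\mathbf u,\Delta\mathbf y^{(1)})\|$, while the other increments agree with the linear model. Hence
$$\delta_N(M_0)^2\le\frac{t^2}{1+t^2}=\delta^2.$$
Deadbeat control of the linear part, together with $\|\mathbf y^{(3)}\|\le\|x\|$, gives Assumption II.2 with $r=\infty$.

Let $x^\circ$ be the window that vanishes except for $y^{(2)}(0)=1$, and put $v:=v(T-1)$. For $N\ge T$, the cost from $x^\circ$ is at least
$$\|v\|^2+\max\{0,1-t\psi(v)\}^2.\tag{10}$$
For any prescribed $v$, equality is attained by concatenating $v_1g^\circ,\dots,v_Dg^\circ$ and then applying zero inputs. Minimizing over $v$ gives
$$J_N^*(x^\circ)=\frac1{1+t^2h^2}.\tag{11}$$

For (i), draw $a$ uniformly from $\{\pm D^{-1/2}\}^D$ and set
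$$\psi_a(v):=\frac{\max\{0,\langle a,v\rangle-\eta\|v\|\}}{1+\eta}.$$
Then $h=(1-\eta)/(1+\eta)$. Fix $\eta\in(0,1)$ so small that $1+t^2h^2\ge1/\alpha-\varepsilon$. For each fixed $v$, Hoeffding's inequality gives
$$\Pr[\psi_a(v)>0]\le e^{-D\eta^2/2}.$$

Fix the random seed of an algorithm with $S$ evaluations, and run it on the plant with $\psi=0$. Up to the choice of $u(T-2)$, it generates at most $S$ arguments of $\psi$ through evaluations, and one more through its inputs. The measurements up to that point do not depend on $\psi$. With probability at least $1-(S+1)e^{-D\eta^2/2}$, the function $\psi_a$ vanishes at all these arguments. The algorithm then chooses the same first $T-1$ inputs on the plant with $\psi_a$, and by (10) its cost is at least $1$.

Average over the seed and select a suitable $a$. With (11), this proves (i) for $c_0:=\eta^2/(4l)$ and large $D$.

For (ii), the Appendix constructs, for each $\eta>0$, functions $\psi$ given by explicit linear programs for which it is NP-hard to distinguish $h=1$ from $h^2\le\eta$. By (11), the optimal costs in the two cases differ by a factor of at least $(1+t^2)/(1+\eta t^2)$. This exceeds $1/\alpha-\varepsilon$ for small $\eta$. The strict inequality persists if $t$ and $g^\circ$ are scaled down slightly to make all data rational. The cost of a given input can be computed in polynomial time, so an input as in (ii) would distinguish the two cases. $\blacksquare$

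**Remark V.3.** Theorem V.2 concerns the worst case, and nonlinear MPC can do better on particular plants. With a local solver it can also do much worse. Let $\delta^2>1/2$, so that $t>1$. Choose a smooth $f$ with $|f'|\le t$, $f(0)=0$, and $f(u)=2-u$ near $u=1$. The plant $y(k+1)=f(u(k))$ has index at most $\delta$ for $\Gamma_N=0$, and the calibrated controller applies the optimal input $u=0$. However, $\mathbf u=\mathbf 1$ is a strict local minimizer of the exact nonlinear problem for every horizon. A descent method warm-started there never leaves it, and its closed-loop cost is infinite.

## VI. ILLUSTRATIVE EXAMPLES

We bound the index analytically for two classes of plants.

*a) Pendulum.* Eliminating the velocity from the pendulum of [1] gives
$$y(k+1)=1.99\,y(k)-0.99\,y(k-1)+\beta\big(u(k-1)-\theta\sin y(k-1)\big),$$
with $\beta=1/300$ and $\theta=4.905$. The upright position corresponds to $\theta=-4.905$. We put the weights $Q=10$ and $R=0.01$ of [1] on the angle and the torque, and take $\theta=0$ as the linear model.

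For two runs from the same window, let $\xi(k):=\theta\,\Delta\sin y(k)$. Then $g:=(\Delta\mathbf u-\xi,\Delta\mathbf y)$ belongs to $\mathcal G_N$ and has the same outputs as $d$. In the weighted norm,
$$\|d-g\|^2=R\sum_k\xi(k)^2\le\frac{R\theta^2}Q\|d\|^2\le0.0241\,\|d\|^2 .$$
Assumption II.2 follows from deadbeat feedback linearization. For long horizons, Theorem IV.1 thus gives a cost within $2.5\%$ of the global optimum at either equilibrium. This holds globally without constraints, and on each sublevel set of $J^*$ under hard angle constraints. The computation does not cover the torque bound used in the simulations of [1].

For learning, let $K$ be the deadbeat controller of the linear model,
$$\beta\big(u(k)+1.99\,u(k-1)\big)=-2.9701\,y(k)+1.9701\,y(k-1).$$
The difference $d-\Pi_Kd$ is the response of the linear closed loop to the input disturbance $-\xi$. Its input is $2.9701\,\xi(k-2)-1.9701\,\xi(k-3)$, and its output is $-\beta(\xi(k-2)+1.99\,\xi(k-3))$. Hence
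$$\delta_N(M_K)^2\le\frac{\theta^2}Q\left(4.9402^2R+2.99^2\beta^2Q\right)<0.59.$$
By Theorem III.4, the calibrated prediction is learned at a rate of at most $0.77$ per experiment, from every window and for every horizon.

*b) Wiener systems.* Let $\zeta^+=A\zeta+Bu$ and $y=f(C\zeta)$, where $(A,B,C)$ is minimal and may be unstable and nonminimum phase. Let $f$ be scalar, with $f(0)=0$ and slopes in $[k_1,k_2]$, where $k_1>0$. Use the linear model $(A,B,\bar kC)$ with $\bar k:=2k_1k_2/(k_1+k_2)$. For every slope $s\in[k_1,k_2]$ we have $|1-\bar k/s|\le(k_2-k_1)/(k_2+k_1)$. Therefore
$$\delta_N(M_0)\le\delta:=\frac{k_2-k_1}{k_2+k_1}<1,\qquad\frac1\alpha=\frac{(k_1+k_2)^2}{4k_1k_2}.$$
Theorems III.4 and IV.1 apply under input constraints, however large $k_2/k_1$ is. If the slope varies by a factor of two, the cost ratio for long horizons is at most $9/8+\varepsilon$.

## VII. CONCLUSIONS AND FUTURE WORKS

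A linear-in-control Koopman predictor does not need to be accurate in order to control a nonlinear plant well. It is enough that the observables be exact along the plan and that the mismatch index be below one. The resulting QP is then recursively feasible and stabilizing for long horizons, and its limiting cost is within $1/(1-\delta^2)$ of the global optimum. On the class of plants with a given index, a complete model cannot improve this guarantee in polynomial time unless P = NP.

### A. Future Works

Three restrictions remain. First, the linear model is taken as given, and the index is a worst-case incremental quantity that an empirical $R^2$ does not certify. Choosing the model and bounding the index from data are natural next steps. Second, the learning results need repeatable experiments and the index $\delta_N(M_K)$, which can exceed the index $\delta_N$ that suffices for control. They are efficient for each window, but a net of windows grows exponentially with the dimension. Third, the stochastic result covers neither constraints nor states that the window fails to determine.

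## APPENDIX: THE HARD INSTANCES

Hardness of norm maximization over polytopes is known [21]. We give a short derivation of the form needed in Theorem V.2.

A *label cover* instance is a bipartite graph whose left vertices all have the same positive degree, with a map $\pi_e:\Sigma\to\Sigma$ on each edge. An edge $e=(i,j)$ is satisfied by a labelling if $\pi_e$ sends the label of $i$ to the label of $j$. The PCP theorem [22] and parallel repetition [23] give the following statement. For every $\eta>0$ there is a finite label set $\Sigma$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where no labelling satisfies more than a fraction $\eta$ of them.

Let $n$ be the number of left vertices. By taking disjoint copies, we may assume that $n$ is a perfect square. Put $D:=n|\Sigma|$. Let $\mathcal P\subset\mathbb R^D$ consist of the vectors $\xi=(\xi_{i,s})\ge0$ with $\sum_s\xi_{i,s}\le1$ for each $i$, for which there are numbers $\zeta_{j,s'}$ satisfying
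$$\sum_{s:\,\pi_e(s)=s'}\xi_{i,s}=\zeta_{j,s'}\qquad\text{for all }e=(i,j)\text{ and }s'\in\Sigma.$$
Define
$$\psi(v):=n^{-1/2}\max_{\xi\in\mathcal P}\langle\xi,v\rangle .$$
This is the value of a linear program of polynomial size. It is positively homogeneous. It is nonnegative because $0\in\mathcal P$, and $1$-Lipschitz because $\|\xi\|^2\le n$ on $\mathcal P$. Its maximum on the unit sphere satisfies $h^2=\max_{\mathcal P}\|\xi\|^2/n$.

If some labelling satisfies all edges, its indicator vector lies in $\mathcal P$, and so $h=1$.

Conversely, take $\xi\in\mathcal P$. Label all vertices independently, using the probabilities $\xi_{i,\cdot}$ and $\zeta_{j,\cdot}$ and assigning any remaining mass arbitrarily. The edge $e=(i,j)$ is satisfied with probability at least
$$\sum_s\xi_{i,s}\,\zeta_{j,\pi_e(s)}\ge\sum_s\xi_{i,s}^2 .$$
Since the left degrees are equal, the expected fraction of satisfied edges is at least $\|\xi\|^2/n$. In the second case of the label cover problem, it follows that $h^2\le\eta$. $\blacksquare$
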